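\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}

\title{Galois Redundancy and Polynomial-Time Learning of\\ Finite-Field Inversion Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single output bit of finite-field inversion has high algebraic degree and very small correlations. Miles and Viola proposed one such bit, with a hidden shift and a hidden readout, as a pseudorandom function with exponential security. Their conjecture implies that one inversion neuron cannot be learned efficiently, even from membership queries. We disprove it. More generally, we show that one-hidden-layer networks over $\F_{2^n}$ with $r$ inputs, $k$ inversion neurons and one output bit can be recovered exactly from nonadaptive membership queries in time $\poly(n,k,r)$, provided that $nkr\le 2^{\alpha n}$ for an absolute constant $\alpha>0$. The weights are arbitrary. As a consequence, these networks are PAC learnable with membership queries in polynomial time for all parameters and all distributions. We also show that hiding the representation of the field does not restore pseudorandomness: a network with $S$ hidden bits and arbitrary $\F_2$-affine weights is distinguished from a random function by $O(S^4)$ queries. Both results use the Galois conjugates of a neuron as coordinates on a subspace of logarithmic dimension.
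\end{abstract}

\section{Introduction}

A learning problem can look hard by every standard structural measure and still contain an algebraic relation that makes it easy. High degree prevents interpolation, and small correlations prevent statistical methods from making progress. Neither property excludes an algorithm that uses a symmetry of the target. We study a case in which a symmetry has exactly this effect. The target is built from inversion in a binary field, and the symmetry is the Galois action.

\subsection{Pseudorandomness and Hardness of Learning}

A pseudorandom function family cannot be learned efficiently, even when the learner chooses its own examples~\cite{Valiant,GGM}. Simple candidate families therefore mark the presumed limits of efficient learning. One of the simplest is the candidate $\mathcal F_4$ of Miles and Viola~\cite{MV},
\begin{equation}\label{eq:MV}
t\longmapsto\bigl\langle (t+a)^{-1},a'\bigr\rangle,\qquad t\in\F_{2^n}.
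\end{equation}
Here $(a,a')$ is secret, $0^{-1}=0$, and the inner product is taken modulo two in a fixed basis. The function has circuits of quasilinear size. Miles and Viola proved that it fools parity tests on exponentially many outputs and proposed it as a candidate with exponential security. A related problem over prime fields was introduced by Boneh, Halevi and Howgrave-Graham~\cite{BHH}.

The strongest earlier attack that we know follows from algebraic immunity. Nawaz, Gong and Gupta~\cite{NGG} showed that a coordinate of inversion has algebraic immunity at most $\lceil2\sqrt n\rceil-2$. The annihilator method~\cite{CM}, also used against other low-complexity candidates~\cite{AL,BCG}, then distinguishes~\eqref{eq:MV} from a random function in time $2^{O(\sqrt n\log n)}$. Feng and Gong~\cite{FG} proved that this degree is optimal on the full domain. For sums of many inversion neurons, the multiplicity automata algorithm of Beimel et al.~\cite{BBBKV} runs in time polynomial in the field size $2^n$. We know of no earlier polynomial-time learner or distinguisher, even for one neuron.

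\subsection{Distinguishing and Learning}

We separate the problem into two questions.

\medskip\noindent
\textbf{Question 1 (Distinguishing).}
Can one output bit of a layer of inversion neurons be distinguished from a random function in polynomial time? Does the answer change when the basis of the field is hidden?

\medskip\noindent
\textbf{Question 2 (Exact learning).}
Can the hidden weights be recovered in polynomial time from that bit?

\medskip
A positive answer to the first question does not settle the second. The general conversion of distinguishers into learners~\cite{CIKK} requires closure properties that a single hidden layer is not known to have, and it returns an approximate hypothesis.

\subsection{Galois Redundancy as an Algorithmic Resource}

Our starting point is the work of Zhang and Zhang~\cite{ZZ}. They prove that the bases giving the same coordinate inversion map are exactly the $n$ bases of a Galois orbit. They also analyze the algebraic normal form (ANF) of inversion through the binary weight of its exponent. In their experiments, a multilayer perceptron gains little from the redundancy.

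We combine these two ingredients into a learning algorithm. Since the Frobenius map commutes with inversion, a neuron with preactivation $y$ has $n$ equivalent descriptions, with preactivations $y,y^2,y^4,\ldots$. Each of these is an affine function of the input bits, and
\begin{equation}\label{eq:division}
y^{2^j}\,y^{-1}=y^{2^j-1}\qquad(j\ge1)
\end{equation}
has algebraic degree at most $j$. This identity also underlies the bound in~\cite{NGG}. Our new observation concerns small subspaces. On a subspace of dimension $O(\log n)$, a short run of conjugates already supplies a constant fraction of a coordinate system. The low-degree polynomials that are not generated by this run then account for only a polynomially small fraction of the dimension. Hence one multiplier can cancel all the inversions at once.

\subsection{From Multipliers to Weights}

\noindent\textbf{Distinguishing.}
The abundance of multipliers forces a moment matrix of the labels to have low rank. The proof is a dimension count in the tradition of Smolensky~\cite{Smolensky}. Similar matrices are used to decode Reed--Muller codes~\cite{SSV}.

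\medskip\noindent\textbf{Exact learning.}
The main technical result is a converse. On a random subspace, \emph{every} low-degree multiplier, written as a univariate polynomial, vanishes at all the hidden poles. It thus plays the role of the error locator in the Welch--Berlekamp decoder~\cite{WB}. The learner finds one multiplier by linear algebra and computes its roots.

\subsection{Contributions}

\begin{itemize}
\item \textbf{Exact learning in polynomial time.}
We recover every one-hidden-layer inversion network of width up to $2^{\Omega(n)}$ from nonadaptive membership queries (Theorem~\ref{thm:main}). This gives polynomial-time key recovery for the Miles--Viola candidate at every sufficiently large $n$ (Corollary~\ref{cor:MV}). It also gives PAC learning with membership queries for all widths (Corollary~\ref{cor:PAC}).

\item \textbf{A distinguisher for every representation.}
A network with $S$ hidden bits is distinguished from random with $O(S^4)$ queries, even when every neuron uses its own hidden field and basis (Corollary~\ref{cor:dist}). For~\eqref{eq:MV} with $n=128$, the test needs $2^{32}$ queries.
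\end{itemize}

\section{Inversion Networks and Galois Conjugates}

This section defines the networks and proves the division property used in both arguments.

\subsection{Networks and their reduced form}

Let $F=\F_{2^n}$, given by an irreducible polynomial over $\F_2$. We put $0^{-1}=0$ and write $\Tr(z)=\sum_{s=1}^{n}z^{2^s}$. Every $\F_2$-linear functional on $F$ equals $z\mapsto\Tr(bz)$ for a unique $b\in F$, and linear algebra converts between the two descriptions.

\begin{definition}[Inversion network]
An \emph{inversion network} of width $k$ is a function $f:F^r\to\F_2$ of the form
\[
f(\mathbf x)=c+\Tr\Bigl(\sum_{i=1}^k b_i\,L_i(\mathbf x)^{-1}\Bigr),
\]
where $c\in\F_2$, $b_i\in F$, and each $L_i:F^r\to F$ is affine over $F$. The expression is \emph{reduced} if every $b_i$ equals $1$ and the $L_i$ are nonconstant and pairwise nonproportional.
\end{definition}

Every network has a reduced form of no larger width. We absorb constant neurons into $c$, merge proportional ones, delete those with $b_i=0$, and replace $L_i$ by $L_i/b_i$. The family~\eqref{eq:MV} has $k=r=1$. A \emph{membership query} returns the bit $f(\mathbf x)$ at a chosen point $\mathbf x$.

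\subsection{Algebraic degree and leading parts}

Let $K$ be a field of characteristic two. A function $g:\F_2^m\to K$ has a unique ANF
\[
g(\xi)=\sum_{A\subseteq\{1,\ldots,m\}}c_A\xi^A,\qquad \xi^A=\prod_{i\in A}\xi_i .
\]
We write $\deg g$ for the largest $|A|$ with $c_A\ne0$. The space $P_d$ of functions of degree at most $d$ has dimension
\[
B(m,d)=\sum_{i=0}^d\binom mi .
\]
The sum $\sum_\xi g(\xi)$ is the coefficient of $\xi_1\cdots\xi_m$, so it vanishes when $\deg g<m$.

Let $\Lambda=K[\xi_1,\ldots,\xi_m]/(\xi_1^2,\ldots,\xi_m^2)$, with homogeneous parts $\Lambda^d$. For $g\in P_d$, let $[g]_d\in\Lambda^d$ be the degree-$d$ part of its ANF. Then
\[
[gg']_{d+d'}=[g]_d\,[g']_{d'}\qquad(g\in P_d,\ g'\in P_{d'}).
\]
Every element of $\Lambda^1$ has square zero. Thus any basis of $\Lambda^1$ can replace the $\xi_i$ as generators, and its squarefree products form a basis of $\Lambda$.

\begin{lemma}[Rank of multiplication]\label{lem:mult}
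If $u\in\Lambda^e$ is nonzero, then multiplication by $u$ has rank at least $\binom{m-e}{d}$ on $\Lambda^d$.
\end{lemma}

\begin{proof}
Let $\xi^A$ be the lexicographically largest monomial of $u$. For each $d$-set $A'$ disjoint from $A$, the largest monomial of $u\xi^{A'}$ is $\xi^{A\cup A'}$. These monomials are distinct.
\end{proof}

\subsection{Conjugates as coordinates}

The \emph{rank} of an affine function $y=v_0+\sum_{i=1}^m v_i\xi_i$ is the dimension of the $\F_2$-span of $v_1,\ldots,v_m\in K$. Its \emph{conjugates} are the functions $y^{2^j}$. Let $\wt(j)$ be the number of ones in the binary expansion of $j$. Note that $\wt(j+j')\le\wt(j)+\wt(j')$. The following facts are standard.

\begin{lemma}[Conjugate coordinates]\label{lem:coord}
Let $y$ be affine of rank $\rho$.
\begin{enumerate}
\item[(a)] Every conjugate of $y$ is affine of rank $\rho$, and $\deg y^j\le\wt(j)$.
\item[(b)] The linear parts of any $\rho$ consecutive conjugates are linearly independent.
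\item[(c)] If $\rho=m$, every function on $\F_2^m$ equals $H(y)$ for a unique $H\in K[Y]$ with exponents below $2^m$. Its algebraic degree is the largest weight of an exponent of $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Squaring is additive and injective, and it fixes each $\xi_i$. Also, $y^j$ is a product of $\wt(j)$ conjugates. This proves~(a).

For~(b), a dependence among $[y^{2^s}]_1,\ldots,[y^{2^{s+\rho-1}}]_1$ gives a nonzero polynomial $\sum_{j<\rho}c_jY^{2^j}$ vanishing at every $v_i^{2^s}$. By additivity it has at least $2^\rho$ roots, which is impossible.

If $\rho=m$, the forms $[y^{2^j}]_1$ with $0\le j<m$ are a basis of $\Lambda^1$. Hence the elements $[y^j]_{\wt(j)}$ with $0\le j<2^m$ are a basis of $\Lambda$. This proves~(c).
\end{proof}

For integers $d\ge1$ and $1\le w\le m$, define
\[
I(y)=\sum_{j=1}^{w}y^{2^j}P_{d-1}\subseteq P_d .
\]
The next lemma says that this space is large and that its elements can be divided by $y$ at a small cost in degree.

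\begin{lemma}[Division by a neuron]\label{lem:div}
Let $y$ be affine. Every $h\in I(y)$ satisfies $\deg(hy^{-1})<d+w$. If $y$ has rank at least $w$, then $I(y)$ has codimension at most $B(m-w,d)$ in $P_d$.
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:division}, which also holds at the zeros of $y$. For the second, use Lemma~\ref{lem:coord}(b) to extend $y^2,y^4,\ldots,y^{2^w}$ to $m$ affine functions whose linear parts are a basis. By induction on the degree, the products of at most $d$ distinct functions from this list span $P_d$. All these products lie in $I(y)$, except possibly the $B(m-w,d)$ that use none of the first $w$ functions.
\end{proof}

\section{Low Rank in Every Representation}\label{sec:dist}

We first answer Question~1 for a larger class. A \emph{Boolean inversion network} is a function $f:\F_2^\nu\to\F_2$ of the form
\[
f(\mathbf x)=c+\sum_i\lambda_i\bigl(A_i(\mathbf x)^{-1}\bigr),
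\]
where $A_i:\F_2^\nu\to\F_{2^{n_i}}$ is $\F_2$-affine and $\lambda_i:\F_{2^{n_i}}\to\F_2$ is $\F_2$-linear. It has $S=\sum_i n_i$ hidden bits. Changes of basis before and after each neuron are absorbed into $A_i$ and $\lambda_i$.

\begin{definition}[Moment matrix]
For a function $g$ on $\F_2^m$, the matrix $M_g$ has rows and columns indexed by the sets of size at most $d$, with entries
\[
M_g(A,A')=\sum_{\xi\in\F_2^m}g(\xi)\,\xi^{A\cup A'} .
\]
\end{definition}

\begin{theorem}[Rank of the moment matrix]\label{thm:rank}
Let $m>2d\ge2$. If $g$ is the restriction of a Boolean inversion network with $S$ hidden bits to an $m$-dimensional affine subspace, then
\[
\rank M_g\le S\,B(2d,d).
\]
If $g:\F_2^m\to\F_2$ is uniformly random, then for every $\kappa$,
\[
\Pr[\rank M_g\le\kappa]\le2^{\kappa+1-B(m-d,d)} .
\]
\end{theorem}

\begin{proof}
Work over the algebraic closure $K$ of $\F_2$, which does not change the rank. Expanding each $\lambda_i$ as a trace writes $g$ as a constant plus $S$ terms $\beta y^{-1}$, with $\beta\in K$ and $y$ affine. The constant has zero moment matrix because $2d<m$.

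Put $w=m-2d$. If $y$ has rank less than $w$, then $y^{-1}$ depends on fewer than $w$ linear forms over $\F_2$. Its degree is less than $w$, so its moment matrix is zero. Otherwise, for $h\in I(y)$ and $p\in P_d$, Lemma~\ref{lem:div} gives $\deg(hy^{-1}p)<m$. Thus $I(y)$ lies in the kernel of $M_{y^{-1}}$, whose rank is at most $B(2d,d)$. The first claim follows by subadditivity.

Now work over $\F_2$ with $g$ random. A nonzero $h\in P_d$ lies in $\ker M_g$ with probability $2^{-\dim(hP_d)}$. Let $\xi^A$ be a monomial of largest degree in $h$. This monomial survives every assignment to the variables outside $A$. Hence $hp\ne0$ for every nonzero function $p$ of those variables, and $\dim(hP_d)\ge B(m-d,d)$. It follows that
\[
\mathbb E\,|\ker M_g|\le1+2^{B(m,d)-B(m-d,d)}\le2^{1+B(m,d)-B(m-d,d)} .
\]
Rank at most $\kappa$ means $|\ker M_g|\ge2^{B(m,d)-\kappa}$. Markov's inequality completes the proof.
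\end{proof}

\begin{corollary}[Polynomial-time distinguisher]\label{cor:dist}
There is a constant $C$ such that, for $\nu\ge4\log_2S+C$, a deterministic test with $O(S^4)$ nonadaptive queries and time $\poly(S,\nu)$ accepts every Boolean inversion network with at most $S$ hidden bits. It accepts a random function with probability at most $2^{-S}$.
\end{corollary}

\begin{proof}
Take $m=7d$, query a fixed $m$-dimensional subspace, and accept if $\rank M_g\le S4^d$. We have
\[
B(6d,d)\ge\frac{(6^6/5^5)^d}{6d+1}\ge\frac{14.9^d}{6d+1}.
\]
This is at least $2S4^d$ for some $d=\log_{3.5}S+O(1)$. Theorem~\ref{thm:rank} gives both acceptance claims, and $2^m=O(S^4)$ because $7/\log_2 3.5<4$.
\end{proof}

For a concrete case, take $S=128$, $d=4$ and $m=32$ in Theorem~\ref{thm:rank}. The matrix has order $41449$. Every function~\eqref{eq:MV} with $n=128$ gives rank at most $128\cdot163=20864$. Since $B(28,4)=24158$, a random function does so with probability at most $2^{-3293}$.

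\section{Locating the Hidden Poles}\label{sec:locate}

We now turn to Question~2. For the rest of the paper, set
\begin{equation}\label{eq:param}
\ell=\lceil\log_2(8nkr)\rceil,\qquad d=8\ell,\qquad D=12\ell,\qquad w=28D,\qquad m=6w=2016\ell,
\end{equation}
and assume $n\ge3m$ unless stated otherwise. The proofs use $k$ only through $8nkr\le2^\ell$. They therefore apply when the learner knows only an upper bound on the width.

Define
\[
N=B(m,d),\qquad \varepsilon=nk\,B(m-w,d)\Big/\binom md .
\]
We have $N\le(3m/d)^d$ and $B(5w,d)\le2\binom{5w}d\le2(5/6)^d\binom md$. Since $(11/10)^8>2$, this gives
\begin{equation}\label{eq:bounds}
N\le2^{80\ell},\qquad \varepsilon\le2^\ell(5/6)^d<(11/12)^d .
\end{equation}

\subsection{Locators}

Consider a network with one input,
\begin{equation}\label{eq:uni}
f(t)=c+\Tr\Bigl(\sum_{i=1}^k b_i(t+a_i)^{-1}\Bigr),
\end{equation}
where the poles $a_i\in F$ are distinct and every $b_i$ is nonzero. Choose $v_0,\ldots,v_m\in F$ independently and uniformly. Define functions on $\F_2^m$ by
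\[
x=v_0+\sum_{j=1}^m v_j\xi_j,\qquad y_i=x+a_i,\qquad g=f(x).
\]

\begin{definition}[Locator]
A \emph{locator} is a nonzero $F$-valued function $h\in P_d$ with $\deg(hg)<d+w$. When $x$ has rank $m$, we write $\widehat h$ for the polynomial with exponents below $2^m$ such that $h=\widehat h(x)$.
\end{definition}

The degree condition is a linear system determined by the labels. We will show that every locator satisfies $\widehat h(a_i)=0$ for every $i$. The difficulty is that the $nk$ conjugate terms of $g$ might cancel one another. We exclude this in two steps. A run of consecutive conjugates of one neuron cannot cancel internally, and the remaining terms can be removed without destroying that run.

\subsection{Noncancellation along a Galois orbit}

The first step concerns only binary expansions. Digit positions are numbered from zero.

\begin{lemma}[A surviving run of digits]\label{lem:run}
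Let $G\in F[Y]$ have a nonzero coefficient of $Y$, and suppose that all its exponents have weight at most $D$. Let $W>6D$, let $\beta_1,\ldots,\beta_W\in F$ be nonzero, and put
\[
\Gamma(Y)=G(Y)\sum_{s=1}^W\beta_sY^{2^W-2^s}.
\]
Then the largest weight $e$ of an exponent of $\Gamma$ satisfies $W-2D\le e\le W+D$. Every exponent of weight $e$ has digit one in all positions $3D,\ldots,W-3D-1$.
\end{lemma}

\begin{proof}
Let $\len(j)$ be the number of binary digits of $j$, with $\len(0)=0$. Choose an exponent $j$ of $G$ that maximizes the score $3\wt(j)-\len(j)$. The exponent $1$ has score $2$. Hence $s=\len(j)+1$ satisfies
\[
s\le3\wt(j)-1<W.
\]
Suppose that $j+2^W-2^s=j'+2^W-2^{s'}$ for an exponent $j'$ of $G$ and some $s'\ne s$. If $s'<s$, then $j'\le j-2^{s-1}<0$. If $s'>s$, then $j'=j+(2^{s'}-2^s)$ has weight $\wt(j)+s'-s$ and length $s'$. Its score exceeds that of $j$ by $2(s'-s)-1>0$. Both cases are impossible. Therefore $j+2^W-2^s$ is an exponent of $\Gamma$, and its weight is
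\[
\wt(j)+W-s\ge W-2D.
\]

Next take any exponent of $\Gamma$ and write it as $j+2^W-2^s$, where now $j$ is some exponent of $G$ and $1\le s\le W$. Let $t$ be the lowest position in $[s,W)$ at which $j$ has digit one, or $t=W$ if there is none. Then
\[
j+2^W-2^s=(j-2^t+2^W)+(2^t-2^s).
\]
The first summand has weight at most $D$ and has only zeros in positions $[s,t)$. Thus the exponent has ones throughout $[s,t)$, and its weight is at most $D+t-s\le D+W$. If its weight is at least $W-2D$, then $t-s\ge W-3D$. This forces $s\le3D$ and $t\ge W-3D$.
\end{proof}

\subsection{Independence of distant conjugates}

We will apply Lemma~\ref{lem:run} with $W=3w$. The surviving run then corresponds to
\[
\pi=\prod_{j=3D}^{3w-3D-1}[x^{2^j}]_1\in\Lambda .
\]
This product has $3w-6D$ factors. Let $\mu=m-(3w-6D)=3w+6D$. To remove the distant conjugates, we use multipliers from
\[
\Omega=\bigcap_{i=1}^k\ \bigcap_{s=4w}^{n-2w}I\bigl(y_i^{2^s}\bigr)\subseteq P_d .
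\]
Although $\pi$ and $\Omega$ depend on the same random elements, they involve widely separated powers of them. This allows us to treat them as if they were independent.

\begin{lemma}[Distant multipliers preserve the run]\label{lem:generic}
With probability at least $1-2^{-175\ell}$,
\[
\dim\{\pi[\omega]_d:\omega\in\Omega\}\ge(1-\varepsilon)\binom\mu d .
\]
\end{lemma}

\begin{proof}
We first replace the distant conjugates by indeterminates. Over $K=F(U_0,\ldots,U_m)$, put
\[
\widetilde y_i=a_i^{2^{4w}}+U_0+\sum_{j=1}^mU_j\xi_j .
\]
These functions have rank $m$. Consider the homogeneous linear system
\begin{equation}\label{eq:system}
\omega=\sum_{j=1}^w\widetilde y_i^{\,2^{s+j}}\omega_{isj}\qquad(1\le i\le k,\ 0\le s\le n-6w)
\end{equation}
in the ANF coefficients of $\omega\in P_d$ and $\omega_{isj}\in P_{d-1}$. It has at most $nkN$ scalar equations. Its coefficients are polynomials in $U$ of total degree at most $2^{n-5w}$. By Cramer's rule, the solution space has a basis whose entries are polynomials in $U$ of total degree at most $nkN2^{n-5w}$.

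Let $\omega^{(1)},\omega^{(2)},\ldots$ be the $\omega$-components of this basis, and let $\widetilde\Omega$ be their span over $K$. By Lemma~\ref{lem:div}, its codimension in $P_d$ is at most $nkB(m-w,d)=\varepsilon\binom md$. The substitution $U_j=v_j^{2^{4w}}$ sends $\widetilde y_i$ to $y_i^{2^{4w}}$ and preserves~\eqref{eq:system}. It therefore sends every $\omega^{(q)}$ into $\Omega$.

The space $[\widetilde\Omega]_d\subseteq\Lambda^d$ has dimension at least $(1-\varepsilon)\binom md$. Choose a family $\mathcal A$ of at least that many $d$-sets such that $[\widetilde\Omega]_d$ projects onto the coordinates in $\mathcal A$. A uniform $d$-subset of a uniform $\mu$-subset of $\{1,\ldots,m\}$ is uniformly distributed. Hence some set $A$ of size $m-\mu$ is disjoint from $\rho\ge(1-\varepsilon)\binom\mu d$ members of $\mathcal A$. For this set,
\begin{equation}\label{eq:coordrank}
\dim_K\xi^A[\widetilde\Omega]_d\ge\rho .
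\end{equation}

Now introduce further indeterminates $T_1,\ldots,T_m$ and put
\[
\widetilde\pi=\prod_{j=3D}^{3w-3D-1}\Bigl(\sum_{i=1}^mT_i^{2^j}\xi_i\Bigr).
\]
If we set $T_i=0$ for $i\notin A$ and take $\F_2$-independent values in $F$ for $i\in A$, then $\widetilde\pi$ becomes a nonzero multiple of $\xi^A$, by Lemma~\ref{lem:coord}(b). By~\eqref{eq:coordrank}, the matrix with rows $\widetilde\pi[\omega^{(q)}]_d$ therefore has a nonzero $\rho\times\rho$ minor
\[
\Delta(T,U)\in F[T,U].
\]
Since $\rho\le N$, its total degree in $T$ is at most $N2^{3w}<2^{4w}$, and its total degree in $U$ is at most $nkN^22^{n-5w}$.

Finally, make the Kronecker substitution $T_j=V_j$, $U_j=V_j^{2^{4w}}$. Distinct monomials of $\Delta$ remain distinct, because every exponent of a $T_j$ is below $2^{4w}$. We obtain a nonzero polynomial in $V_0,\ldots,V_m$ of total degree at most $2^{4w}+nkN^22^{n-w}$. By the Schwartz--Zippel lemma and~\eqref{eq:bounds}, it vanishes at $(v_0,\ldots,v_m)$ with probability at most
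\[
2nkN^22^{-w}\le2^{\ell+160\ell-336\ell}=2^{-175\ell}.
\]
When it does not vanish, the specialized rows include $\rho$ independent vectors of the form $\pi[\omega]_d$ with $\omega\in\Omega$.
\end{proof}

\subsection{Every locator vanishes at every pole}

We can now combine the two steps.

\begin{theorem}[Pole location]\label{thm:locator}
For every network~\eqref{eq:uni}, the following holds with probability at least $1-2^{-4\ell}$. The function $x$ has rank $m$, a locator exists, and every locator $h$ satisfies
\[
\widehat h(a_1)=\cdots=\widehat h(a_k)=0.
\]
\end{theorem}

\begin{proof}
The function $x$ has rank below $m$ with probability at most $2^{m-n}$. Some $y_i$ has a zero with probability at most $k2^{m-n}$. Exclude these events and the failure of Lemma~\ref{lem:generic}. Their total probability is less than $2^{-4\ell}$. The rest of the argument is deterministic.

Expand the trace as
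\[
g=c+\sum_{i=1}^k\sum_{s=1}^n\tau_{is},\qquad \tau_{is}=b_i^{2^s}y_i^{-2^s}.
\]
By Lemma~\ref{lem:div}, the intersection of all $nk$ spaces $I(y_i^{2^s})$ has codimension at most $\varepsilon\binom md<N$, and each of its nonzero elements is a locator. This proves existence.

Suppose that a locator $h$ has $\widehat h(a_i)\ne0$ for some $i$. Neither $\pi$ nor $\Omega$ depends on the order of the poles, so we may take $i=1$. Put
\[
Q(Y)=\prod_{i=2}^k(Y+a_i),\qquad
Z=y_1^{\,1+2^{3w}}\,Q(x)^{1+2^w+2^{3w}},\qquad
u=hZ\sum_{s=1}^{3w}\tau_{1s}.
\]
All exponents of $Q$, and of any divisor of $Q$, have weight at most $\ell$. Hence
\[
\deg Z\le2+3\ell\le4\ell=D-d.
\]
The same bound holds after one factor $y_i$, $y_i^{2^w}$ or $y_i^{2^{3w}}$ is removed from the displayed product for $Z$. We will prove incompatible bounds on $\deg(u\omega)$ for $\omega\in\Omega$.

\medskip\noindent\emph{Upper bound.}
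We claim that
\begin{equation}\label{eq:other}
\deg(Z\omega\tau_{is})\le D+2w
\end{equation}
for every $\omega\in\Omega$, unless $i=1$ and $s\le3w$.

First let $3w<s\le n-2w$, and put $t=\max(s,4w)$. Then $\omega\in I(y_i^{2^t})$ and
\[
\omega y_i^{-2^s}=\bigl(\omega y_i^{-2^t}\bigr)\,y_i^{2^t-2^s}.
\]
The first factor has degree below $d+w$, and the second has degree at most $t-s<w$. This gives~\eqref{eq:other}.

In the remaining cases, either $s>n-2w$, or $i\ge2$ and $s\le3w$. In the former case take $t=n$, and recall that $y_i^{2^n}=y_i$. In the latter take the least $t\in\{w,3w\}$ with $t\ge s$. In both cases $0\le t-s<2w$, and $y_i^{2^t}$ is one of the factors of $Z$. Thus
\[
Zy_i^{-2^s}=\bigl(Z/y_i^{2^t}\bigr)\,y_i^{2^t-2^s}
\]
has degree at most $D-d+2w$. Multiplying by $\omega$ proves~\eqref{eq:other}.

The function $u\omega$ is the sum of $(hg)Z\omega$, of $chZ\omega$, and of the terms $hZ\omega\tau_{is}$ covered by~\eqref{eq:other}. Since $\deg(hg)<d+w$, we conclude that
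\begin{equation}\label{eq:upper}
\deg(u\omega)\le d+D+2w\qquad\text{for every }\omega\in\Omega .
\end{equation}

\medskip\noindent\emph{Lower bound.}
Define
\[
G(Y)=Y\,\widehat h(Y+a_1)\,Q(Y+a_1)^{1+2^w+2^{3w}} .
\]
Its coefficient of $Y$ is nonzero, because $\widehat h(a_1)\ne0$ and $Q(a_1)\ne0$. The polynomial $\widehat h(Y+a_1)$ expresses $h$ in terms of $y_1$. By Lemma~\ref{lem:coord}(c), its exponents have weight at most $d$. The exponents of $G$ therefore have weight at most $1+d+3\ell\le D$.

Let $\Gamma$ be the polynomial of Lemma~\ref{lem:run} with $W=3w$ and $\beta_s=b_1^{2^s}$. Then $u=\Gamma(y_1)$. An integer below $2^m$ of weight at most $d$ is at most $2^m-2^{m-d}$. The factors of $\Gamma$ other than $\widehat h(Y+a_1)$ add at most $k2^{3w+1}<2^{m-d}$ to an exponent. Thus all exponents of $\Gamma$ are below $2^m$, and Lemma~\ref{lem:coord}(c) applies to $\Gamma$.

Use the forms $[y_1^{2^j}]_1=[x^{2^j}]_1$, $0\le j<m$, as generators of $\Lambda$. Lemma~\ref{lem:run} shows that $e=\deg u$ lies between $3w-2D$ and $3w+D$, and that
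\[
[u]_e=\pi u' .
\]
Here $u'$ is a nonzero homogeneous element in the $\mu$ generators that do not occur in $\pi$. Its degree is $e-(3w-6D)\le7D$.

The space $\pi\Lambda^d$ is identified with the degree-$d$ part of the algebra on these $\mu$ generators. By Lemma~\ref{lem:mult}, multiplication by $u'$ on this space has rank at least
\[
\binom{\mu-7D}d\ge\Bigl(1-\frac{7D}{\mu-d}\Bigr)^d\binom\mu d
\ge\Bigl(\frac{11}{12}\Bigr)^d\binom\mu d>\varepsilon\binom\mu d ,
\]
where we used $\mu-d\ge3w=84D$ and~\eqref{eq:bounds}. Its kernel has dimension less than $(1-\varepsilon)\binom\mu d$. By Lemma~\ref{lem:generic}, some $\omega\in\Omega$ satisfies $u'\pi[\omega]_d\ne0$. For this $\omega$,
\[
\deg(u\omega)=e+d\ge d+3w-2D>d+D+2w .
\]
This contradicts~\eqref{eq:upper}.
\end{proof}

\section{Exact Learning of Inversion Networks}

Theorem~\ref{thm:locator} gives a short list that contains the poles. We next remove the false candidates and then pass from one input to many.

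\subsection{Networks with one input}

We use the Weil bound for rational functions~\cite{MM}. If $J\ge1$, the elements $\alpha_1,\ldots,\alpha_J\in F$ are distinct, and $\beta_1,\ldots,\beta_J\in F$ are nonzero, then
\begin{equation}\label{eq:weil}
\Bigl|\sum_{t\in F\setminus\{\alpha_1,\ldots,\alpha_J\}}(-1)^{\Tr\sum_j\beta_j/(t+\alpha_j)}\Bigr|\le(2J-2)2^{n/2}+1 .
\end{equation}

\begin{proposition}[Recovery on a line]\label{prop:line}
There is an algorithm that makes nonadaptive membership queries to a network~\eqref{eq:uni}, runs in time $2^{O(\ell)}$, and returns $c$ and the set of pairs $(a_i,b_i)$ with probability at least $1-2^{-3\ell}$.
\end{proposition}

\begin{proof}
The algorithm has four steps.
\begin{enumerate}
\item Choose $v_0,\ldots,v_m$ at random. Query $f$ at the $2^m$ points $x(\xi)$ and at $3(n2^m+4\ell)$ further independent uniform points.
\item Find a locator $h$ by Gaussian elimination.
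\item Interpolate $\widehat h$ and compute its set $\mathcal C$ of roots in $F$.
\item Solve for $c'\in\F_2$ and $(\beta_\alpha)_{\alpha\in\mathcal C}\in F^{\mathcal C}$ such that $c'+\Tr\sum_{\alpha\in\mathcal C}\beta_\alpha(t+\alpha)^{-1}$ agrees with $f$ at the further points. Return $c'$ and the pairs $(\alpha,\beta_\alpha)$ with $\beta_\alpha\ne0$.
\end{enumerate}
The algorithm stops if a step is impossible. Root finding takes polynomial time~\cite{Berlekamp}, and the last system is linear over $\F_2$. The running time is therefore $\poly(n,2^m)=2^{O(\ell)}$.

Assume the conclusion of Theorem~\ref{thm:locator}. Then $|\mathcal C|<2^m$ and $\mathcal C$ contains every pole, so the true parameters solve the last system. Consider any other choice of parameters. If only $c'$ is wrong, the resulting function disagrees with $f$ everywhere. Otherwise, apply~\eqref{eq:weil} to the difference of the two functions, with $J<2^m\le2^{n/3}$. Including the $J$ omitted points, the character sum is at most $3J2^{n/2}\le2^{n-1}$ in absolute value. The two functions thus disagree on at least a quarter of $F$.

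There are at most $2^{n2^m}$ choices of parameters, and the further points are independent of $\mathcal C$. Since $(3/4)^3<1/2$, a wrong choice survives with total probability at most $2^{-4\ell}$. Adding the failure probability of Theorem~\ref{thm:locator} proves the claim.
\end{proof}

\subsection{Networks with many inputs}

The restriction of a network to a line is a network with one input. It remains to match the neurons found on different lines.

\begin{theorem}[Exact learning in polynomial time]\label{thm:main}
Suppose that $n\ge6048\lceil\log_2(8nkr)\rceil$. Every inversion network $f:F^r\to\F_2$ of width at most $k$ has a unique reduced form, up to the order of its neurons. Given $k$, a randomized algorithm finds this form with probability at least $7/8$, using nonadaptive membership queries and time $\poly(n,k,r)$.
\end{theorem}

\begin{proof}
Fix a reduced form $f=c+\Tr\sum_iL_i^{-1}$. Choose $\mathbf z,\mathbf p\in F^r$ and $\theta\in F$ independently and uniformly. Put $\gamma_i=L_i(\mathbf z)+L_i(\mathbf 0)$. Except with probability $k2^{-n}$, every $\gamma_i$ is nonzero. The affine forms $M_i=L_i/\gamma_i$ are then distinct, and for every $\mathbf q\in F^r$,
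\[
f(\mathbf q+t\mathbf z)=c+\Tr\Bigl(\sum_i\gamma_i^{-1}\bigl(t+M_i(\mathbf q)\bigr)^{-1}\Bigr).
\]
Let $\mathbf e_1,\ldots,\mathbf e_r$ be the standard basis of $F^r$. Apply Proposition~\ref{prop:line} to the $2r+1$ lines with base points
\[
\mathbf p,\qquad \mathbf p+\mathbf e_j,\qquad \mathbf p+\theta\mathbf e_j\qquad(1\le j\le r).
\]
Each base point $\mathbf q$ is uniform and independent of $\mathbf z$. Hence the values $M_i(\mathbf q)$ are distinct on every line, except with probability $(2r+1)k^22^{-n}$. When all runs succeed, we know $c$ and, for each line, the unordered set of pairs $(M_i(\mathbf q),\gamma_i^{-1})$.

For each $j$, test every triple of recovered poles for the equality
\[
M_{i''}(\mathbf p+\theta\mathbf e_j)=(1+\theta)M_i(\mathbf p)+\theta M_{i'}(\mathbf p+\mathbf e_j).
\]
Since $M_{i''}$ is affine, this is equivalent to
\[
(1+\theta)\bigl(M_i(\mathbf p)+M_{i''}(\mathbf p)\bigr)
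+\theta\bigl(M_{i'}(\mathbf p+\mathbf e_j)+M_{i''}(\mathbf p+\mathbf e_j)\bigr)=0 .
\]
It holds when $i=i'=i''$. For any other triple, distinctness of the poles at $\mathbf p$ and at $\mathbf p+\mathbf e_j$ makes the left side a nonzero polynomial of degree at most one in $\theta$. The probability of any false match is therefore at most $rk^32^{-n}$.

After matching, we know $\gamma_i$, $M_i(\mathbf p)$ and all $M_i(\mathbf p+\mathbf e_j)$ for each neuron. These values determine $L_i=\gamma_iM_i$. The total failure probability is at most
\[
(2r+1)2^{-3\ell}+5rk^32^{-n}\le\tfrac18 .
\]
All queries are chosen in advance, and the time is $2^{O(\ell)}=\poly(n,k,r)$.

The algorithm depends only on the function $f$ and the bound $k$. It returns any fixed reduced form of width at most $k$ with probability greater than $1/2$. There can be only one such form.
\end{proof}

Uniqueness here is among forms of width at most $k$. It allows us to reduce the failure probability to $\delta$ by taking the most frequent output of $O(\log(1/\delta))$ runs.

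\begin{corollary}[The Miles--Viola candidate is learnable]\label{cor:MV}
For every sufficiently large $n$ and every key with $a'\ne0$, the key of~\eqref{eq:MV} can be recovered from nonadaptive membership queries in time $\poly(n)$, with probability at least $1-2^{-n}$.
\end{corollary}

\begin{proof}
Write $\langle z,a'\rangle=\Tr(bz)$ with $b\ne0$. The reduced form has the single neuron $L(t)=(t+a)/b$. Theorem~\ref{thm:main} with $k=r=1$ and repetition recover $L$, which determines $a$, $b$ and $a'$.
\end{proof}

When the size condition of Theorem~\ref{thm:main} fails, the field is small enough for an earlier algorithm to apply.

\begin{corollary}[PAC learning for all parameters]\label{cor:PAC}
For all $n,k,r$ and every distribution on $F^r$, inversion networks of width at most $k$ can be learned to error $\eta$ with probability $1-\delta$, from random examples and membership queries, in time $\poly(n,k,r,1/\eta,\log(1/\delta))$.
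\end{corollary}

\begin{proof}
If $n\ge6048\ell$, apply Theorem~\ref{thm:main}. Otherwise $|F|=\poly(n,k,r)$. Regard $f$ as a function on words over the alphabet $F$ that vanishes at all lengths other than $r$. Its Hankel matrix has rows indexed by prefixes and columns by suffixes, and each entry is the value at their concatenation. For a fixed prefix length, one neuron depends on the prefix only through a partial sum in $F$. Its block thus has at most $|F|$ distinct rows. The whole matrix has rank at most $(r+1)(k|F|+1)$ over $\F_2$.

Beimel et al.~\cite{BBBKV} learn any field-valued function on words from membership and equivalence queries, in time polynomial in its Hankel rank, the alphabet size and the length of the longest counterexample. Replacing equivalence queries by random examples~\cite{Angluin} gives the result. In this case the hypothesis is a multiplicity automaton.
\end{proof}

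\section{Discussion}

\paragraph{Structural measures and learning difficulty.}
By~\eqref{eq:weil}, the $2^n$ functions $\Tr((t+a)^{-1})$ have pairwise correlations $O(2^{-n/2})$. Statistical query learning therefore requires exponentially many queries or exponentially small tolerance~\cite{BFJKMR}. The functions also have algebraic degree $n-1$. Our algorithm is consistent with these facts and with the small-bias theorem of~\cite{MV}. It uses the kernel of a linear system whose coefficients are built from the labels, and this kernel is a highly nonlinear function of them.

\paragraph{Scope of the results.}
The exponent in Theorem~\ref{thm:main} is very large, and we have not optimized it. That theorem is asymptotic, whereas Theorem~\ref{thm:rank} already applies at $n=128$. No experiments are reported. Exact learning uses the field structure of the input, and for hidden bases we prove only distinguishability. Both algorithms need chosen queries. We make no claim about the multi-round candidates of~\cite{MV} or about AES.

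\section{Conclusion}

We showed that a layer of finite-field inversion neurons can be learned in polynomial time from one output bit. In particular, the single S-box candidate of Miles and Viola is not pseudorandom, and its key can be recovered efficiently. The Galois conjugates of each neuron produce many low-degree multipliers on a small subspace, and on a random subspace every such multiplier reveals the poles. The Galois redundancy from which a generic network gained little in~\cite{ZZ} thus suffices for exact learning when it is used explicitly. Polynomial-time learning with a hidden basis, and learning from random examples alone, remain open.

\end{document}
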